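# Approximability of the Clique Problem with Multiple-Choice Constraints under an Arbitrary Dependency Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *clique problem with multiple-choice constraints* (CPMC) asks for pairwise compatible choices from $k$ given sets of options. It is solvable in polynomial time if its *dependency graph* has bounded treewidth. We study what remains possible for other dependency graphs when sets may be left unused and the weight of the chosen options is maximized. Using only mutually independent sets yields the fractional chromatic number $\chi_f$ of the dependency graph as an approximation ratio. Assuming FPT $\neq$ W[1], we show that a recursively enumerable class of dependency graphs admits a constant-factor approximation in time $f(k)\,n^{\mathcal O(1)}$ if and only if $\chi_f$ is bounded on it. If the class is also hereditary and $\chi_f$ is unbounded, then even the ratio $\chi_f^{1-\varepsilon}$ is impossible. This second result uses a recent theorem on $k$-cliques. Both rest on an entropy argument that transfers gaps from the $k$-clique problem to every graph with large $\chi_f$. Under Gap-ETH, we further show that on every fixed dependency graph, time $\mathcal O(n^t)$ only permits ratios in $\Omega(\chi_f/t)$.

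**Keywords:** Clique Problem, Multiple-Choice Constraints, Fractional Chromatic Number, Hardness of Approximation, Parameterized Complexity

**Mathematics Subject Classification (MSC2020):** 90C27, 68Q17, 68Q27, 68W25, 05C69, 05C72

# 1 Introduction

An instance of the *clique problem with multiple-choice constraints* (CPMC) consists of a *compatibility graph* $G$ and a partition $\mathcal V=\{V_1,\dots,V_k\}$ of its vertices into non-empty stable sets. One looks for a clique that meets every subset. The *dependency graph* $\mathcal G$ has the nodes $1,\dots,k$. Two nodes $u,v$ are adjacent if some vertex of $V_u$ is not adjacent to some vertex of $V_v$.

Bärmann, Gemander and Merkert [1] studied the case where $\mathcal G$ is a forest. Bärmann, Gemander, Merkert, Wiertz and Zaragoza Martínez [2] treated series-parallel dependency graphs. They suggested relaxing general instances to series-parallel ones, and they asked about other notions of sparsity. For exact solutions, the limit is known: unless FPT = W[1], a recursively enumerable class of dependency graphs is tractable only if its treewidth is bounded [9].

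We therefore consider *Max-CPMC*, where the vertices have non-negative rational weights and we look for a clique of maximum weight, which may miss some subsets. This is linear optimization over the stable set polytope of the conflict graph $\overline G$, whose facets are examined in [2]. In scheduling terms, we carry out a most valuable set of tasks.

For example, let $\mathcal G$ be a cycle of length five, let each subset offer the same two time slots, and let neighbouring tasks require different slots. With unit weights, the optimum is four. Without looking at the compatibilities, we can always serve two non-adjacent tasks. This guarantees the ratio $5/2$, which is the fractional chromatic number $\chi_f(\mathcal G)$.

**Contribution** We show that when $\chi_f(\mathcal G)$ is large, looking at the compatibilities hardly improves the guarantee, whatever the structure of $\mathcal G$.

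1. Assuming FPT $\neq$ W[1], Max-CPMC has a constant-factor fixed-parameter approximation on a recursively enumerable class of dependency graphs if and only if $\chi_f$ is bounded on the class (Theorem 5.2). The complexity assumption cannot be weakened.
2. Under the same assumption, no fixed-parameter algorithm achieves the ratio $\chi_f(\mathcal G)^{1-\varepsilon}$ on any hereditary, recursively enumerable class with unbounded $\chi_f$ (Theorem 5.3). This result uses the recent preprint [17].
3. Assuming Gap-ETH, there is a constant $C$ such that on no fixed graph $\mathcal G$ can the ratio $\chi_f(\mathcal G)/(Ct)$ be achieved in time $\mathcal O(n^t)$ (Theorem 6.2).

For unit weights and hereditary classes, the first two results hold with the Hall ratio in place of $\chi_f$. All lower bounds already apply to estimating the optimal value. The main step is an unconditional combinatorial result, Theorem 4.4.

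**Related Literature** For complete dependency graphs, Max-CPMC with unit weights is the parameterized clique problem. Under Gap-ETH, Chalermsook et al. [4] excluded the ratio $o(k)$. Under FPT $\neq$ W[1], Lin [12] excluded constant ratios, Karthik C. S. and Khot [11] excluded $k^{o(1)}$, and [17] excludes $k^{1-\varepsilon}$. These reductions may compare any two choices directly. We have to work with a prescribed graph, which need not contain a single short cycle.

For prescribed graphs, lower bounds for the exact problem are given in [9, 13]. They exclude a clique meeting all subsets, but not one meeting almost all of them. On the positive side, approximation schemes for the optimal value exist on fractionally treewidth-fragile classes, which include the planar graphs. This is shown in [16] for maximum constraint satisfaction and in [14] for a framework containing Max-CPMC. We are not aware of an earlier characterization of the classes on which Max-CPMC admits a constant factor.

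Our construction combines the randomized graph products of Berman and Schnitger [3] with the propagation of values along connected sets used in [9, 13]. Spreading a small amount of information over many coordinates by the chain rule is familiar from parallel repetition [15]. Section 6 uses the clause sampling of [4, 6], analysed by counting components in the spirit of the sampling lemma of Karger, Klein and Tarjan [10].

**Structure of the Paper** Section 2 fixes notation and states the results we use. Section 3 gives the algorithm. In Section 4, we prove the combinatorial theorem, from which Section 5 derives the dichotomy. Section 6 contains the bound under Gap-ETH, and Section 7 concludes.

# 2 Notation and Preliminaries

Table 1 lists the main symbols. We speak of *nodes* of the dependency graph and of *vertices* of the other graphs, and we write $[k]=\{1,\dots,k\}$.

| Symbol | Meaning |
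|---|---|
| $G$, $\mathcal G$ | compatibility graph, dependency graph |
| $k$, $n$ | number of subsets, encoding length of the instance |
| $\mathrm{OPT}$ | maximum weight of a clique in $G$ |
| $w$ | non-negative node weights, with $w(S)=\sum_{v\in S}w(v)$ |
| $\alpha(\mathcal G)$, $\alpha_w(\mathcal G)$ | maximum size and maximum weight of a stable set |
| $F$, $\omega(F)$ | a $K$-partite graph and its clique number |
| $\lambda$ | a labelling $[k]\to[K]^r$ |

Table 1: Main symbols

By linear programming duality, the *fractional chromatic number* satisfies

$$\chi_f(\mathcal G)=\max_{w\ge0,\ w\neq0}\frac{w([k])}{\alpha_w(\mathcal G)},\tag{1}$$

and a rational maximizer can be computed. The *Hall ratio* $\operatorname{hr}(\mathcal G)$ is the maximum of $|S|/\alpha(\mathcal G[S])$ over all non-empty node sets $S$. A class of graphs is *hereditary* if it is closed under taking induced subgraphs.

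A *$\rho$-estimator* is an algorithm that returns a number between $\mathrm{OPT}/\rho$ and $\mathrm{OPT}$. An algorithm is *fixed-parameter* if it runs in time $f(k)\,n^{\mathcal O(1)}$ for a computable function $f$. An algorithm for a class only has to work on instances whose dependency graph belongs to the class.

**Theorem 2.1** (Gap clique). *Assume FPT $\neq$ W[1]. No algorithm running in time $f(K)\,|V(F)|^{\mathcal O(1)}$, with $f$ computable, distinguishes $K$-partite graphs $F$ with $\omega(F)=K$ from*

1. *those with $\omega(F)\le K/16$ (Lin [12]), or from*
2. *those with $\omega(F)\le\lceil K^{1/3}\rceil$ ([17, Theorem 1.1]).*

Here the partition is part of the input. Any graph can be brought into this form by taking $K$ copies of its vertex set and joining copies of adjacent vertices in different parts.

We use two elementary facts. First, if a node set $L$ can be ordered such that each node has fewer than $d$ earlier neighbours in $L$, then greedy colouring gives

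$$w(L)\le d\,\alpha_w(\mathcal G).\tag{2}$$

Second, if $w(1)\ge\dots\ge w(k)\ge0$, then summation by parts gives

$$\sum_{v\le m}x_v\le\sum_{v\le m}y_v\ \text{ for all }m\in[k]\quad\Longrightarrow\quad\sum_v w(v)x_v\le\sum_v w(v)y_v.\tag{3}$$

Entropy $H$ and mutual information $I$ are taken with natural logarithms; see [5] for their basic properties. If a random variable $A$ takes a default value with probability $1-q$ and has at most $b$ other values, then

$$H(A)\le q\ln(be/q).\tag{4}$$

For $0\le x\le y$ with $y>0$, the relative entropy of two Bernoulli distributions satisfies

$$D(x\,\|\,y)=\int_x^y\frac{z-x}{z(1-z)}\,dz\ge\frac{(y-x)^2}{2y}.\tag{5}$$

Finally, our constructions may produce fewer dependencies than prescribed. This is easily repaired.

**Lemma 2.2** (Padding). *Consider an instance, possibly with empty subsets, whose dependency graph is a spanning subgraph of $\mathcal G$ and in which all vertices of $V_v$ have weight $w(v)$. We can add one vertex of weight $w(v)$ to each $V_v$ such that the dependency graph becomes $\mathcal G$ and $\mathrm{OPT}$ grows by at most $\alpha_w(\mathcal G)$.*

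*Proof.* Join the new vertex of $V_v$ to all vertices, old and new, of the subsets $V_u$ with $u\ne v$ and $\{u,v\}\notin E(\mathcal G)$, and to no others. The dependency graph is then $\mathcal G$. The nodes at which a clique uses new vertices form a stable set in $\mathcal G$. □

# 3 An Approximation Algorithm

The upper bound is immediate from (1).

**Proposition 3.1.** *A clique of weight at least $\mathrm{OPT}/\chi_f(\mathcal G)$ can be found in time $2^k n^{\mathcal O(1)}$. For every fixed integer $\rho$, there is a polynomial-time $\rho$-estimator for the instances with $\chi_f(\mathcal G)\le\rho$. For unit weights, both statements hold with $\operatorname{hr}$ in place of $\chi_f$.*

*Proof.* Let $w(v)$ be the largest weight in $V_v$. Find a stable set of maximum weight in $\mathcal G$ by enumeration, and take a heaviest vertex from each of its subsets. These vertices form a clique. Hence,

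$$w([k])\ge\mathrm{OPT}\ge\alpha_w(\mathcal G)\ge w([k])/\chi_f(\mathcal G).$$

The estimator returns $w([k])/\rho$. For unit weights, use $\alpha(\mathcal G)\ge k/\operatorname{hr}(\mathcal G)$ instead. □

One could also apply dynamic programming, as in [2], to an induced series-parallel subgraph of $\mathcal G$. Such a subgraph is 3-colourable, so this gains at most a factor of three. The following sections limit what any efficient method can gain.

# 4 Labelled Dependency Graphs

We distribute the $K$ parts of a graph $F$ over the nodes of $\mathcal G$, with at most $r$ parts per node.

**Definition 4.1** (Labelled instance). *Let $F$ be a $K$-partite graph with parts $U_1,\dots,U_K$, and let $\lambda\colon[k]\to[K]^r$. A node $v$* carries *the label $j$ if $j$ is an entry of $\lambda(v)$. The instance $G(F,\lambda)$ is defined as follows.*

1. *The subset $V_v$ has one vertex for each clique of $F$ that meets exactly those parts $U_j$ for which $v$ carries $j$.*
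2. *If $\{u,v\}\in E(\mathcal G)$, then $Q\in V_u$ and $Q'\in V_v$ are adjacent if and only if $Q\cup Q'$ is a clique in $F$. For all other pairs $u\neq v$, they are always adjacent.*

If $F$ has a $K$-clique, its restrictions form a $k$-clique in $G(F,\lambda)$. We have to control the opposite case for all graphs $F$ at once.

**Definition 4.2** (Realizable set). *A set $S\subseteq[k]$ is* $s$-realizable *for $\lambda$ if there is a $K$-partite graph $F$ with $\omega(F)\le s$ such that $G(F,\lambda)$ has a clique $(Q_v)_{v\in S}$ with $Q_v\in V_v$.*

After deleting unused vertices, we may assume $V(F)\subseteq[rk]$. In particular, realizability is decidable.

**Example 4.3.** *If $\mathcal G$ is complete, then the union of all $Q_v$ is a clique in $F$. The nodes of a realizable set therefore carry at most $s$ labels altogether, as in [3]. In other graphs, the cliques $Q_v$ may change from place to place. For instance, if $s\ge r$, then every stable set is $s$-realizable, whichever labels it carries.*

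**Theorem 4.4.** *Let $\mathcal G$ have node weights $w\ge0$ with $w([k])=1$, and put $\alpha=\alpha_w(\mathcal G)$ and $\ell=\ln(3e/\alpha)$. For all positive integers $K,r,s$ with $4s\le K$, there is a labelling $\lambda\colon[k]\to[K]^r$ such that every $s$-realizable set $S$ satisfies*

$$w(S)\le e\,(4s/K)^{r/2}+2000\,K^6\ell^2\alpha.$$

The bound does not depend on $k$, and the exponent of $K$ in the second term does not depend on $r$.

For the proof, we draw $\lambda$ at random and inspect a heaviest realizable set node by node. At each node, we ask which labels it is likely to carry. If the set is heavy, there must often be many such labels (Section 4.1). On the other hand, the likely labels can usually be represented by a clique in $F$, so there are at most $s$ of them (Sections 4.2 and 4.3).

## 4.1 Likely Labels

Number the nodes such that $w(1)\ge\dots\ge w(k)$. The word *earlier* refers to this order. For every labelling $\lambda$, fix an $s$-realizable set $S$ of maximum weight, together with a graph $F$ with $V(F)\subseteq[rk]$ and cliques $(Q_v)_{v\in S}$ as in Definition 4.2.

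Now let $\lambda$ be uniformly distributed, so that $S$, $F$ and the $Q_v$ are random. It suffices to bound $\sigma:=\mathbb E\,w(S)$.

Let $Y_v=\lambda(v)$ if $v\in S$, and $Y_v=\bot$ otherwise. The *history* at $v$ is

$$\mathcal H_v=(Y_1,\dots,Y_{v-1},\mathbf 1_{v\in S}).$$

Let $S_j$ be the set of nodes in $S$ that carry $j$. We define the *likely labels* of a node, and the nodes at which a label is likely, by

$$M(v)=\{j\in[K]:\ \mathbb P(v\in S_j\mid\mathcal H_v)\ge K^{-2}\},\qquad W_j=\{v\in S:\ j\in M(v)\}.$$

Both $M(v)$ and the event $v\in W_j$ are determined by $\mathcal H_v$.

**Lemma 4.5.** *Let $\tau=\mathbb E\,w(\{v\in S:|M(v)|\le s\})$. Then*

$$r\ln\!\Big(\frac K{4s}\Big)\,\tau\le\sigma\ln\frac e\sigma .$$

*Proof.* Put $\sigma_v=\mathbb P(v\in S)$ and $\tau_v=\mathbb P(v\in S,\ |M(v)|\le s)$, and let $m\in[k]$. The labels of the first $m$ nodes have entropy $mr\ln K$. Since $H(\lambda(v)\mid Y_v)\le(1-\sigma_v)\,r\ln K$, we get

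$$H(Y_1,\dots,Y_m)\ge r\ln K\sum_{v\le m}\sigma_v.$$

For an upper bound, condition on a history with $v\in S$ and $|M(v)|\le s$. Each entry of $\lambda(v)$ then lies outside $M(v)$ with probability at most $1/K$. Its entropy is therefore at most $\ln2+\ln s+(\ln K)/K\le\ln(4s)$. For any other history with $v\in S$, its entropy is at most $\ln K$. Thus,

$$H(Y_v\mid\mathcal H_v)\le\sigma_v\,r\ln K-\tau_v\,r\ln\frac K{4s}.$$

By the chain rule and (4),

$$H(Y_1,\dots,Y_m)\le\sum_{v\le m}\Big(\sigma_v\ln\frac e{\sigma_v}+H(Y_v\mid\mathcal H_v)\Big).$$

Comparing the two bounds yields

$$r\ln\!\Big(\frac K{4s}\Big)\sum_{v\le m}\tau_v\le\sum_{v\le m}\sigma_v\ln\frac e{\sigma_v}$$

for every $m$. The claim follows from (3) and the concavity of $x\mapsto x\ln(e/x)$. □

## 4.2 The Effect of Advice

The graph $F$ and the cliques $Q_v$ depend on the entire labelling, and the history does not show them. We will reveal a little information about them. The next lemma shows that this rarely makes a likely label unlikely.

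An *advice sequence* consists of random symbols $A_1,\dots,A_k\in\{\text{blank},0,1,*\}$. They may depend arbitrarily on $\lambda$ and on finitely many further random bits. The *extended history* is $\mathcal H_v^+=(\mathcal H_v,A_1,\dots,A_v)$. We call $v$ *$j$-exposed* if

$$v\in W_j\quad\text{and}\quad\mathbb P(v\in S_j\mid\mathcal H^+_v)<\tfrac12K^{-2}.$$

This event is determined by $\mathcal H_v^+$.

**Lemma 4.6.** *Suppose that the nodes with non-blank advice have expected total weight at most $q$, where $q\ge\alpha$. Then, for each label $j$, the $j$-exposed nodes have expected total weight at most $8K^2\ell q$.*

*Proof.* Let $y=\mathbb P(v\in S_j\mid\mathcal H_v)$ and $x=\mathbb P(v\in S_j\mid\mathcal H_v^+)$. If $v$ is $j$-exposed, then $y\ge K^{-2}$ and $x<y/2$, so (5) gives $D(x\|y)\ge1/(8K^2)$. The event $v\in S_j$ is determined by $Y_v$. Writing $A_{\le v}=(A_1,\dots,A_v)$, we obtain

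$$\frac{\mathbb P(v\text{ is }j\text{-exposed})}{8K^2}\le\mathbb E\,D(x\|y)=I(\mathbf 1_{v\in S_j};A_{\le v}\mid\mathcal H_v)\le I(Y_v;A_{\le v}\mid\mathcal H_v).$$

Since $\mathbf 1_{v\in S}$ is a function of $Y_v$, the chain rule gives, for every $m$,

$$\sum_{v\le m}I(Y_v;A_{\le v}\mid\mathcal H_v)\le\sum_{v\le m}I(Y_v;A_{\le m}\mid Y_1,\dots,Y_{v-1})\le H(A_{\le m})\le\sum_{v\le m}H(A_v).$$

By (3), the expected weight of the $j$-exposed nodes is thus at most $8K^2\sum_v w(v)H(A_v)$.

Let $q_v$ be the probability that $A_v$ is not blank. From (4) and $q_v\ln(\alpha/q_v)\le\alpha-q_v$, we get $H(A_v)\le q_v\ln(3/\alpha)+\alpha$. Hence, $\sum_v w(v)H(A_v)\le q\ln(3/\alpha)+\alpha\le q\ell$. □

## 4.3 From Likely Labels to Cliques

For $v\in S_j$, let $x_j(v)$ be the vertex of $Q_v$ in $U_j$. Since the parts of $F$ are stable, Definition 4.1 implies the following for adjacent nodes $v\in S_i$ and $u\in S_j$:

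$$x_i(v)=x_j(u)\ \text{ if }i=j,\qquad\{x_i(v),x_j(u)\}\in E(F)\ \text{ if }i\ne j.\tag{6}$$

If a node $v$ has an earlier neighbour in $S_j$, let $u$ be the first one and put $a_j(v)=x_j(u)$. Otherwise, $a_j(v)$ is undefined. Thus, $a_j(v)$ is the vertex that $v$ would have to use if it belonged to $S_j$.

We first show that these vertices mostly agree along edges, even between nodes that do not carry $j$. Put $d=\lceil2K^2\ell\rceil$. As $K\ge4$ and $\ell>2$, we have $d\le3K^2\ell$.

**Lemma 4.7.** *For each label $j$, there is a set $R_j\subseteq W_j$, depending only on $\lambda$, with the following properties.*

1. *We have $\mathbb E\,w(R_j)\le66K^2\ell\alpha$.*
2. *For every $v\in W_j\setminus R_j$, the vertex $a_j(v)$ is defined, and $v$ has fewer than $8d$ earlier neighbours $u\in W_j\setminus R_j$ with $a_j(u)\neq a_j(v)$.*

*Proof.* **Sources** Call a node of $S_j$ a *source* if it has no earlier neighbour in $S_j$. The sources form a stable set, so their weight is at most $\alpha$.

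Let $Z$ be the set of nodes $v\in W_j$ for which $a_j(v)$ is undefined. The event $v\in Z$ is determined by $\mathcal H_v$. Given any such history, $v$ is a source with probability at least $K^{-2}$. Hence, $\mathbb E\,w(Z)\le K^2\alpha$.

**Advice** Choose $h\colon[rk]\to\{0,1\}$ uniformly and independently of $\lambda$. Let $A_v=h(x_j(v))$ for each source $v$, and let all other advice be blank. By Lemma 4.6, the $j$-exposed nodes have expected weight at most $8K^2\ell\alpha$.

By (6), every node $u\in S_j$ that is not a source satisfies $x_j(u)=a_j(u)$. By induction, $\mathcal H_v^+$ therefore determines $h(x_j(u))$ for all earlier nodes $u\in S_j$. In particular, it determines $h(a_j(v))$ whenever this is defined.

**Unlucky nodes** Fix a node $v$ and a bit $\beta$. A *$\beta$-candidate* of $v$ is an earlier neighbour $u\in W_j\setminus Z$ that is not $j$-exposed and satisfies $h(a_j(u))=\beta$.

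Whether $u$ is a $\beta$-candidate is determined by $\mathcal H_u^+$, as is the membership in $S_j$ of all nodes before $u$. Given $\mathcal H_u^+$, a candidate $u$ belongs to $S_j$ with probability at least $\frac12K^{-2}$. Consequently, the probability that there are at least $d$ $\beta$-candidates and none of the first $d$ belongs to $S_j$ is at most

$$\big(1-\tfrac12K^{-2}\big)^d\le e^{-\ell}\le\alpha/2.$$

Call $v$ *unlucky* if this happens for some $\beta$, and *bad* if it is unlucky or $j$-exposed. The bad nodes have expected weight at most $8K^2\ell\alpha+\alpha$. We claim:

$$\text{if }v\in W_j\setminus Z\text{ has at least }d\ \beta\text{-candidates for }\beta\ne h(a_j(v)),\text{ then }v\text{ is bad.}\tag{7}$$

Indeed, if $v$ is not unlucky, then one of these candidates $u$ belongs to $S_j$, and $h(x_j(u))=h(a_j(u))=\beta$. So $v$ has two earlier neighbours in $S_j$ whose vertices $x_j$ have different values of $h$. This event is determined by $\mathcal H_v^+$, and by (6) it rules out $v\in S_j$. Hence, $v$ is $j$-exposed.

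**The set $R_j$** Let $R_j$ consist of $Z$ and all $v\in W_j$ with $\mathbb P(v\text{ is bad}\mid\lambda)\ge1/8$. This set depends only on $\lambda$. By Markov's inequality,

$$\mathbb E\,w(R_j)\le K^2\alpha+8\,(8K^2\ell\alpha+\alpha)\le66K^2\ell\alpha.$$

Now fix $\lambda$, and suppose that $v\in W_j\setminus R_j$ has $8d$ earlier neighbours $u\in W_j\setminus R_j$ with $a_j(u)\ne a_j(v)$. Over the choice of $h$, each of them satisfies $h(a_j(u))\ne h(a_j(v))$ with probability $1/2$, and it is $j$-exposed with probability less than $1/8$.

Let $X$ count those of the $8d$ neighbours that are candidates for the bit $1-h(a_j(v))$. Then $\mathbb E X\ge3d$. Since $X\le8d$, it follows that $\mathbb P(X\ge d)\ge1/4$. By (7), $v$ is bad with probability at least $1/4$, which contradicts $v\notin R_j$. □

A second application of Lemma 4.6 shows that the vertices $a_j(v)$ with $j\in M(v)$ usually form a clique.

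**Lemma 4.8.** *We have $\mathbb E\,w(\{v\in S:|M(v)|>s\})\le1000\,K^6\ell^2\alpha$.*

*Proof.* Fix labels $i<j$, and put

$$W=W_i\cap W_j,\qquad W'=W\setminus(R_i\cup R_j).$$

For $v\in W'$, let $b(v)=0$ if $a_i(v)$ and $a_j(v)$ are adjacent in $F$, and $b(v)=1$ otherwise. Let $N_{ij}=\{v\in W':b(v)=1\}$. If $v\in W'\cap S_i$, then (6) shows that $x_i(v)$ equals $a_i(v)$ and is adjacent to $a_j(v)$. Hence,

$$N_{ij}\cap S_i=\emptyset.\tag{8}$$

Let $L$ be the set of nodes in $W'$ with fewer than $32d$ earlier neighbours in $W'$. By (2), $w(L)\le32d\alpha$. By Lemma 4.7, every $v\in W'$ has fewer than $16d$ earlier neighbours $u\in W'$ with $b(u)\ne b(v)$. For $v\in W'\setminus L$, the bit $b(v)$ is therefore the strict majority value of $b$ on the earlier neighbours of $v$ in $W'$.

Define a new advice sequence by $A_v=*$ for $v\in W\setminus W'$ and $A_v=b(v)$ for $v\in L$, with blanks elsewhere. The non-blank nodes have expected weight at most

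$$2\cdot66K^2\ell\alpha+32d\alpha\le228K^2\ell\alpha.$$

The history $\mathcal H_v$ determines $W\cap[v]$, so $\mathcal H_v^+$ determines $W'\cap[v]$. By the majority rule and induction, it also determines $b$ on this set. Thus, the event $v\in N_{ij}$ is determined by $\mathcal H_v^+$. By (8), all nodes of $N_{ij}$ are then $i$-exposed, and Lemma 4.6 gives

$$\mathbb E\,w(N_{ij})\le8K^2\ell\cdot228K^2\ell\alpha=1824\,K^4\ell^2\alpha.$$

Finally, let $v\in S$ belong to none of the sets $R_j$ and $N_{ij}$. Then the vertices $a_j(v)$, $j\in M(v)$, are defined and pairwise adjacent. Hence, $|M(v)|\le\omega(F)\le s$. The expected weight in the statement is therefore at most

$$K\cdot66K^2\ell\alpha+\frac{K^2}{2}\cdot1824\,K^4\ell^2\alpha\le1000\,K^6\ell^2\alpha.\qquad\square$$

*Proof of Theorem 4.4.* We may assume $\sigma>0$. If $\tau\ge\sigma/2$, then Lemma 4.5 gives $\sigma\le e\,(4s/K)^{r/2}$. Otherwise, Lemma 4.8 gives $\sigma\le2(\sigma-\tau)\le2000K^6\ell^2\alpha$. For some labelling, the heaviest $s$-realizable set has weight at most $\sigma$. □

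# 5 A Dichotomy for Classes of Dependency Graphs

The labelling in Theorem 4.4 does not depend on $F$. It therefore yields a deterministic reduction.

**Lemma 5.1** (Gap transfer). *Fix $r$. Given $\mathcal G,w,K,s$ as in Theorem 4.4, with $w$ rational, and a $K$-partite graph $F$, we can compute an instance with dependency graph $\mathcal G$ in which all vertices of $V_v$ have weight $w(v)$ and*

1. *$\mathrm{OPT}=1$ if $\omega(F)=K$,*
2. *$\mathrm{OPT}\le e\,(4s/K)^{r/2}+2001\,K^6\ell^2\alpha$ if $\omega(F)\le s$.*

*The running time is $g(\mathcal G,w,K)\,|V(F)|^{\mathcal O(r)}$ for a computable function $g$.*

*Proof.* By enumeration, find a labelling $\lambda$ that minimizes the largest weight of an $s$-realizable set. This step does not use $F$. Build $G(F,\lambda)$, whose subsets have at most $|V(F)|^r$ vertices each, and apply Lemma 2.2. The first statement follows by restricting a $K$-clique of $F$. The second follows from Theorem 4.4, as the padding adds at most $\alpha$. □

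**Theorem 5.2.** *Assume FPT $\neq$ W[1], and let $\mathfrak C$ be a recursively enumerable class of graphs. The following are equivalent for Max-CPMC with dependency graphs in $\mathfrak C$:*

1. *The fractional chromatic number is bounded on $\mathfrak C$.*
2. *There is a polynomial-time estimator with constant ratio.*
3. *There is a fixed-parameter algorithm that finds a clique whose weight is within a constant factor of the optimum.*
4. *There is a fixed-parameter estimator with constant ratio.*

*If $\mathfrak C$ is also hereditary, the same holds for unit weights with the Hall ratio in place of the fractional chromatic number.*

*Proof.* By Proposition 3.1, the first statement implies the second and the third. Each of these implies the fourth.

Suppose that $\chi_f$ is unbounded on $\mathfrak C$ and that there is a fixed-parameter $\rho$-estimator for some integer $\rho$. Fix $r$ with $e\,2^{-r}<1/(2\rho)$. Let $F$ be an input to the first problem in Theorem 2.1. We may assume $K\ge16$, since bounded values of $K$ can be handled by enumeration. Put $s=\lfloor K/16\rfloor$.

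Enumerate $\mathfrak C$ until a graph $\mathcal G$ appears for which $\alpha=1/\chi_f(\mathcal G)$ satisfies $2001K^6\ell^2\alpha<1/(2\rho)$. Such a graph exists because $\ell^2\alpha\to0$ as $\alpha\to0$. Let $w$ be a maximizer in (1) with total weight one, and apply Lemma 5.1.

If $\omega(F)=K$, the estimator returns at least $1/\rho$. If $\omega(F)\le K/16$, it returns less than $1/\rho$. As $\mathcal G$ and $w$ are computed from $K$ alone and $r$ is constant, this contradicts Theorem 2.1.

For unit weights, note that a hereditary class with unbounded Hall ratio contains graphs with arbitrarily small $\alpha(\mathcal G)/k$. Use these with $w\equiv1/k$, and multiply all weights by $k$. □

**Theorem 5.3.** *Assume FPT $\neq$ W[1], and let $\mathfrak C$ be a hereditary, recursively enumerable class on which $\chi_f$ is unbounded. For no $\varepsilon\in(0,1)$ does Max-CPMC have a fixed-parameter $\chi_f(\mathcal G)^{1-\varepsilon}$-estimator on $\mathfrak C$. The same holds for unit weights if $\chi_f$ is replaced by $\operatorname{hr}$ throughout.*

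*Proof.* Put $b=\lceil7/\varepsilon\rceil$ and $r=4b+4$. Let $F$ be an input to the second problem in Theorem 2.1. Again, we may assume that $K$ exceeds a suitable constant. Then $s=\lfloor\sqrt K/4\rfloor$ is at least $\lceil K^{1/3}\rceil$.

Find a graph in $\mathfrak C$ with $\chi_f\ge K^b$, and let $\mathcal G$ be a minimal induced subgraph with this property. Deleting a node lowers $\chi_f$ by at most one. Hence, $\chi:=\chi_f(\mathcal G)$ satisfies $K^b\le\chi\le K^b+1$.

Apply Lemma 5.1 with a maximizer in (1), so that $\alpha=1/\chi$ and $\ell=\mathcal O(b\ln K)$. If $\omega(F)=K$, then $\mathrm{OPT}=1$. If $\omega(F)\le s$ and $K$ is large enough, then

$$\mathrm{OPT}\le e\,K^{-b-1}+\frac{2001K^6\ell^2}{\chi}<\frac{K^7}{\chi}\le\chi^{\varepsilon-1}.$$

A $\chi^{1-\varepsilon}$-estimator distinguishes the two cases, contradicting Theorem 2.1.

For unit weights, take a minimal induced subgraph $\mathcal G$ with $k/\alpha(\mathcal G)\ge K^b$. Minimality gives $\operatorname{hr}(\mathcal G)=k/\alpha(\mathcal G)\le K^b+1$. The same argument now applies with $w\equiv1/k$. □

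The assumption FPT $\neq$ W[1] is necessary for both theorems. If it fails, $k$-cliques can be detected in fixed-parameter time, and there is a fixed-parameter 4-estimator for all instances. To see this, discard all vertices lighter than $1/(2k)$ times the largest weight, and round the remaining weights down to powers of two. Each step loses a factor of at most two, and only $\mathcal O(\log k)$ different weights remain. For each subset, guess the weight used or that the subset is unused, and test for a corresponding clique.

**Example 5.4.** *By a theorem of Erdős [8], for every $i$ there is a graph of girth at least $i$ with $k/\alpha(\mathcal G)\ge i$. Take the first such graph for each $i$, together with all its induced subgraphs. Theorem 5.3 applies to this class, even for unit weights. Thus, it does not help that the dependency graphs are locally forests.*

**Example 5.5.** *There is a constant $\rho$ such that $\chi_f$ is unbounded on the graphs with Hall ratio at most $\rho$ [7]. On this class, the problem with unit weights has a constant-factor fixed-parameter approximation. The weighted problem has none, unless FPT = W[1].*

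# 6 Fixed Dependency Graphs

Under a stronger assumption, we obtain a linear bound for each individual graph. We use *Gap-ETH* in the form stated in [6]: there are constants $\delta,\gamma\in(0,1)$ and $\Delta$ such that no algorithm distinguishes in time $\mathcal O(2^{\delta m})$ between satisfiable 3-CNF formulas and those in which every assignment satisfies fewer than $(1-\gamma)m$ clauses. Here, $m$ is the number of clauses, and each variable occurs in at most $\Delta$ of them.

A *$p$-random* set contains each node independently with probability $p$.

**Lemma 6.1.** *Let $\Gamma$ be a non-empty graph of minimum degree at least $d$, and let $p\in(0,1)$. There is a node set $N$ such that two independent $p$-random sets $T,T'$ satisfy the following with probability at least $1-3/(p(d+1))$: both sets meet $N$, and $N\cap(T\cup T')$ lies in one component of $\Gamma[T\cup T']$.*

*Proof.* Choose a node $v$ and an order of the nodes uniformly at random, and let $N$ be the set of earlier neighbours of $v$. Given $v$, the size of $N$ is uniform on $\{0,\dots,\deg v\}$. Hence,

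$$\mathbb P(T\cap N=\emptyset)\le\frac1{d+1}\sum_{i\ge0}(1-p)^i=\frac1{p(d+1)},$$

and the same holds for $T'$.

Fix the order and insert the nodes of $T\cup T'$ one by one. For any node $u$, let $\kappa_u$ be the number of components, formed by the inserted nodes before $u$, that contain a neighbour of $u$. Inserting $u$ changes the number of components by $1-\kappa_u$. Thus, $\sum_{u\in T\cup T'}(1-\kappa_u)\ge0$.

The event $u\in T\cup T'$ is independent of $\kappa_u$ and has the same probability for all $u$. Taking expectations gives $\sum_u\mathbb P(\kappa_u\ge2)\le\sum_u\mathbb P(\kappa_u=0)$. For the random node and order, it follows that

$$\mathbb P(\kappa_v\ge2)\le\mathbb P(\kappa_v=0)\le\frac1{p(d+1)}.$$

The total failure probability is therefore at most $3/(p(d+1))$. Some fixed node and order do at least as well. □

**Theorem 6.2.** *Assume Gap-ETH. There is a constant $C$ such that for every graph $\mathcal G$, every $t\ge1$ and every $\rho$ with $1\le\rho\le\chi_f(\mathcal G)/(Ct)$, Max-CPMC with dependency graph $\mathcal G$ has no $\rho$-estimator running in time $\mathcal O(n^t)$.*

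*Proof.* Let $p$ be a power of $1/2$ with $\delta/(48t)<p\le\delta/(24t)$, and put $d=\lceil6(3\Delta+1)/(\gamma p)\rceil$. Then $d+1<Ct$ for a constant $C$ depending only on $\delta,\gamma,\Delta$.

Call a non-empty node set $S$ *dense* if $\mathcal G[S]$ has minimum degree at least $d$. For each dense set, fix $N_S\subseteq S$ according to Lemma 6.1. Now consider a formula with $m$ clauses, where $m$ is large and $\mathcal G$ and $t$ are constant.

**Distributing the clauses** Assign a $p$-random set $T_c\subseteq[k]$ to each clause $c$, with any four of these sets independent. A sample space of size $\mathcal O(m^4)$ suffices, as the required bits can be read off from a random polynomial of degree at most three over a field of characteristic two.

For a dense set $S$, let $X_S$ count

- the clauses $c$ with $T_c\cap N_S=\emptyset$, and
- the ordered pairs of distinct clauses $c,c'$ that share a variable and for which $T_c\cap S$ and $T_{c'}\cap S$ violate the conclusion of Lemma 6.1.

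There are at most $3\Delta m$ ordered pairs sharing a variable, so $\mathbb E X_S\le\gamma m/2$. Each indicator in $X_S$ is independent of each of the others, apart from $\mathcal O(\Delta)$ exceptions. Hence, the variance is $\mathcal O(m)$.

By Chebyshev's inequality, some sample point satisfies $X_S\le\gamma m$ for all dense $S$ and places every node in at most $2pm$ sets $T_c$. We find such a point by enumeration.

**The instance** Let $V_v$ consist of all assignments to the variables of the clauses $c$ with $v\in T_c$ that satisfy these clauses. Along the edges of $\mathcal G$, two assignments are compatible if they agree on their common variables. Assignments at distinct non-adjacent nodes are always compatible. Give the vertices of $V_v$ the weight $w(v)$, where $w$ is a maximizer in (1) of total weight one, and apply Lemma 2.2.

Each subset has at most $2^{6pm}+1$ vertices. Hence, $n=\mathcal O(2^{12pm})$ and $n^t=\mathcal O(2^{\delta m/2})$, and the construction takes time $2^{12pm}m^{\mathcal O(1)}$.

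**The gap** If the formula is satisfiable, then $\mathrm{OPT}=1$. Conversely, suppose that a clique of the unpadded instance meets all subsets of a dense set $S$. Discard every clause counted in $X_S$ and the first clause of every pair counted in $X_S$. At least $(1-\gamma)m$ clauses remain. For each remaining clause $c$, read off the values of its variables at some node of $T_c\cap N_S$.

If two remaining clauses $c,c'$ share a variable, their two nodes are joined by a path in $S\cap(T_c\cup T_{c'})$. Every node on this path assigns a value to that variable, and consecutive values agree. We thus obtain a single assignment that satisfies all remaining clauses.

For a formula of the second kind in Gap-ETH, the nodes used by a clique of the unpadded instance therefore contain no dense set. Repeatedly removing a node of degree less than $d$ shows that (2) applies to them. With Lemma 2.2, we get

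$$\mathrm{OPT}\le\frac{d+1}{\chi_f(\mathcal G)}<\frac1\rho.$$

A $\rho$-estimator running in time $\mathcal O(n^t)$ would thus contradict Gap-ETH. □

In particular, under Gap-ETH, no fixed-parameter algorithm achieves the ratio $o(\chi_f(\mathcal G))$ on any class with unbounded $\chi_f$. For complete dependency graphs, the dependence on $t$ is optimal up to a constant, since trying all cliques with at most $t$ vertices achieves the ratio $k/t$ for integers $t\le k$.

# 7 Conclusions

We have determined, assuming FPT $\neq$ W[1], the recursively enumerable classes of dependency graphs on which Max-CPMC has a constant-factor fixed-parameter approximation. Treewidth governs the exact problem, whereas the fractional chromatic number governs this one. For unit weights and hereditary classes, its role is taken by the Hall ratio. Our results also limit the worst-case benefit of the series-parallel relaxations proposed in [2]. Under Gap-ETH, no polynomial-time computable bound improves the guarantee $\chi_f(\mathcal G)$ by more than a constant factor.

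Several questions remain. We have not determined the best constant for classes with bounded $\chi_f$, which can be smaller than the largest value of $\chi_f$, as the approximation schemes in [14] show. On such classes, our polynomial-time algorithm only estimates the optimum, and we find a corresponding clique in time $2^kn^{\mathcal O(1)}$. Finally, excluding the ratio $o(\chi_f)$ under FPT $\neq$ W[1] alone is open even for complete dependency graphs.
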